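# The Computational Limits of Linear Entropy Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy clustering trains a softmax model to be fair and decisive, and its optimal linear classifiers are related to max-margin clustering. We determine how much of this optimum can be reached in polynomial time. First, suppose that the data has $K$ equal clusters separated by a margin. We show that it is NP-hard to find a linear classifier whose smallest cluster exceeds a fraction $\frac1{2K}+\varepsilon$. We derive corresponding thresholds for mutual information and for the self-labeling loss of Zhang and Boykov. For $K=2$, only $0.811$ bits of an available bit can be guaranteed. Second, we give an algorithm attaining these thresholds for every $K$. When the regularization is weak, this yields the entire optimal approximation curve. Third, under the Small-Set Expansion Hypothesis, regularization makes the problem much harder. If the regularized mutual information can reach $(1-\varepsilon)\ln K$, the best polynomial-time guarantee is $\Theta(\ln\ln K)$.

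## 1 Introduction

Mutual information (MI) between the data and the predicted class has served as a clustering criterion since Bridle et al. [2]. Zhang and Boykov [1] show that, as norm regularization vanishes, the most decisive linear classifier among the fair ones converges to the fair clustering of maximum margin. They also propose a self-labeling algorithm for entropy clustering.

Their theorems concern global minimizers, while their algorithm has an optimality guarantee only for its pseudo-label step. We ask how far any efficient algorithm can close this gap. The answer is that it must be prepared to lose half of a cluster.

### 1.1 Entropy clustering and self-labeling basics

A linear classifier $\mathbf v$ has logits $\mathbf v_k^\top X+b_k$ for $1\le k\le K$. Its norm $\|\mathbf v\|^2=\sum_k\|\mathbf v_k\|^2$ excludes the biases. On data $X_1,\dots,X_N\in\mathbb Q^M$ it produces softmax predictions $\sigma_i$ in the simplex $\Delta^K$. A bar denotes the average over the data, and $u$ is the uniform distribution. For a fixed $\lambda>0$, define

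$$I(\mathbf v)=H(\bar\sigma)-\overline{H(\sigma)},\qquad 
\Lambda(\mathbf v)=\min_{y_1,\dots,y_N\in\Delta^K}\ \overline{H(\sigma,y)}+\lambda\,KL(u\,\|\,\bar y),$$

where $H(\sigma,y)=-\sum_k\sigma^k\ln y^k$. We study the losses

$$L_J(\mathbf v)=\gamma\|\mathbf v\|^2-J(\mathbf v),\qquad J\in\{I,-\Lambda\}. \tag{1}$$

For $J=I$ this is regularized entropy clustering [1], [3]. For $J=-\Lambda$ it is the self-labeling loss of [1], with reverse cross-entropy, strong fairness and optimal pseudo-labels.

### 1.2 Complexity of related clustering problems

The closest earlier work is by Karnin et al. [5]. They study binary max-margin clustering [4] through the furthest hyperplane problem, which has no fairness constraint. They rule out an approximation scheme for that problem, and they find a constant fraction of the optimal margin on most points. Their algorithm does not control cluster sizes.

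Khanna et al. [6] prove hardness of finding a balanced halfspace that cuts few of a given set of pairs. Cicalese and Laber [7] prove hardness of partitioning vectors with minimum entropy impurity, a problem that involves no classifier. We know of no earlier approximation threshold for (1).

Our lower bounds start from results of Feldman et al. [9] and Raghavendra et al. [10]. Other borrowed ideas are credited where they are used.

### 1.3 Summary of our contributions

Let

$$u^-=\Big(\tfrac1{2K},\ \tfrac{2K-1}{2K(K-1)},\dots,\tfrac{2K-1}{2K(K-1)}\Big).$$

Section 2 proves that the last column below cannot be improved by any constant unless P = NP. Section 3 attains it to any constant accuracy.

| Quantity | Available in the data | Polynomial-time threshold |
|---|---|---|
| smallest cluster | $1/K$ | $1/(2K)$ |
| $I$ | $\ln K$ | $H(u^-)$ |
| $I$, for $K=2$ and $t\le\frac12$ | $H(t,1-t)$ | $H(\frac t2,1-\frac t2)$ |
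| $\Lambda$, for $K=2$ and $\lambda=100$ | $0$ | $0.301\ldots$ |

The lower bounds allow classifiers of any norm. For the first row, and for $K=2$, our algorithm increases the norm only by a constant factor. In the remaining cases the factor is polynomial in the ratio of the data radius to the margin. Section 4 charges the norm in full and proves the tight bound $\Theta(\ln\ln K)$.

For fixed $K$, K-means has an approximation scheme [8]. Our results therefore add a computational difference to the geometric differences between the two methods found in [1].

## 2 Lower bounds for linear entropy clustering

### 2.1 Terminology

In Sections 2 and 3, $K\ge2$ is fixed, and constants in $O(\cdot)$ may depend on it. A search problem is NP-hard if a polynomial-time algorithm for it implies P = NP, or NP $\subseteq$ BPP if the algorithm is randomized.

- The *label* of a point is its largest logit, with ties broken by the smallest index.
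- $p(\mathbf v)\in\Delta^K$ lists the proportions of the labels.
- A point is *decided* if one logit exceeds all others by at least 1.
- $\mathbf v$ is *$\delta$-decisive* if all but $\delta N$ points are decided. A $0$-decisive classifier certifies a margin of at least $1/\|\mathbf v\|$ in the sense of [1].
- A *fairness measure* is a continuous, symmetric, concave function $\Phi$ on $\Delta^K$. Examples are $H(p)$ and $\min_kp^k$.
- A *balancing move* replaces two entries of $p$ by two with the same sum and no larger difference. It cannot decrease $\Phi$.

**Definition 1.** Let $\mathcal A=\{a\in\Delta^K:\max_ka^k\le\frac12\}$, and let $e_k$ be the $k$-th unit vector. Put

$$\Phi^-(p)=\min_k\ \max_{a\in\mathcal A}\ \Phi\big(p+p^k(a-e_k)\big).$$

In words, an adversary dissolves one cluster. We redistribute it as well as possible, but no class may receive more than half of it.

**Property 1.** $\Phi^-$ is continuous, $\Phi^-\le\Phi$, and $\Phi^-(u)=\Phi(u^-)$. For $K=2$ and $t\le\frac12$ we have $\Phi^-(t,1-t)=\Phi(\frac t2,1-\frac t2)$.

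*Proof.* Continuity follows from compactness of $\mathcal A$. Dissolving a smallest cluster can be undone by balancing moves, so $\Phi^-\le\Phi$.

For $p=u$, symmetry and concavity let us take all $a^l$ with $l\ne k$ equal. The value is then concave in $a^k$ and maximal at $a^k=1$, so the best allowed choice is $a^k=\frac12$. For $K=2$, the only element of $\mathcal A$ is $(\frac12,\frac12)$. ∎

### 2.2 Hard clusters

We use the following result [9, Theorem 1.1]. For every $\xi>0$, given labeled examples in $\{0,1\}^n$ such that some conjunction agrees with a fraction $1-\xi$ of them, it is NP-hard to find a halfspace that agrees with a fraction $\frac12+\xi$. As in [6], a repeated point will constrain the bias.

**Theorem 1 (half of a cluster is lost).** Fix a fairness measure $\Phi$, a number $\varepsilon>0$, and a rational $p\in\Delta^K$ with positive entries. Consider datasets in $\{-1,0,1\}^M$ having a $0$-decisive classifier $\mathbf v^*$ with $p(\mathbf v^*)=p$ and $\|\mathbf v^*\|=O(M)$. On such data it is NP-hard to find $\mathbf v$ with

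$$\Phi(p(\mathbf v))\ge\Phi^-(p)+\varepsilon .$$

This holds even if only the weights of $\mathbf v$, and not its biases, must be found.

*Proof.* Take $\xi$ small in terms of $\Phi$, $p$ and $\varepsilon$. Given $m$ examples $x_j$ with labels $\ell_j=\pm1$, let $Z_j=\ell_j(x_j,1)$. Call a vector $w$ *useful* if $w^\top Z_j>0$ for at least $(\frac12+\xi)m$ indices. Finding a useful vector is NP-hard.

The promised conjunction is the sign of $1-2\cdot\#\{\text{violated literals}\}$. This gives a vector $w^*$ of norm $O(n)$ such that $w^{*\top}Z_j\ge1$ for $m'\ge(1-\xi)m$ indices and $w^{*\top}Z_j\le-1$ for the others. The reduction tries every possible value of $m'$.

*The data.* Let $k$ attain the minimum in Definition 1, and pick $l\neq k$. Let $N$ be $m'$ times the common denominator of $p$, and let $r=p^kN/m'$. The dataset consists of

- a *cloud* with $r$ copies of each $Z_j$;
- $p^lN-r(m-m')$ copies of the origin;
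- for each $c\notin\{k,l\}$, $p^cN$ copies of the unit vector of a new coordinate.

Give class $k$ the logit $2w^{*\top}Z$, class $l$ the constant logit 1, and each other class twice its own coordinate. This classifier is $0$-decisive and has proportions $p$.

*Soundness.* Take weights such that no difference $\mathbf v_c-\mathbf v_o$, restricted to the cloud coordinates, is useful. Take arbitrary biases. It suffices to show that $\Phi(p(\mathbf v))<\Phi^-(p)+\varepsilon$.

Let $o$ be the label of the origin. If $Z_j$ has label $c\ne o$, then

$$(\mathbf v_c-\mathbf v_o)^\top Z_j\ \ge\ b_o-b_c\ \ge\ 0.$$

One inequality is strict, because ties are broken in a fixed order. Hence class $c$ receives less than a fraction $\frac12+\xi$ of the cloud.

Up to an error $O(\xi)$, therefore, $p(\mathbf v)$ arises from distributing $K-1$ indivisible *atoms* of masses $p^c$ $(c\ne k)$ and a divisible cloud of mass $p^k$. Only class $o$, which holds an atom, may receive more than half of the cloud. Some class always holds no atom.

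If $o$ has more than half of the cloud, move the excess to a class without atoms. This is a balancing move, after which no class has more than half.

Next, suppose one class holds two nonempty groups of atoms, of masses $\alpha$ and $\beta$, and cloud mass $n_1$. Take a class without atoms, with cloud mass $n_2$. Move one group there, and redivide $n_1+n_2$ so that both shares lie between $n_1$ and $n_2$. The difference of the two totals can be made

$$\big(|\alpha-\beta|-|n_1-n_2|\big)_+\ \le\ |\alpha+\beta+n_1-n_2|,$$

so this is also a balancing move.

Repeat until all atoms are in different classes. The result is a permutation of $p+p^k(a-e_k)$ for some $a\in\mathcal A$, whose fairness is at most $\Phi^-(p)$. Uniform continuity of $\Phi$ absorbs the error $O(\xi)$. ∎

### 2.3 Generalization for soft predictions

Soft predictions do not escape Theorem 1. Convexity is known to favor hard clusters for MI [11]. It does so for $-\Lambda$ too, because the *reverse* cross-entropy is linear in $\sigma$.

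Write $\mathbf v+G$ for $\mathbf v$ with independent standard Gumbel variables added to its biases.

**Lemma 1 (soft versus hard).** Let $J\in\{I,-\Lambda\}$.

(a) On one-hot predictions with proportions $p$, $J$ equals a fairness measure $\Phi_J(p)$. Its range has length at most $\ln K$, and $u$ is its only maximizer.

(b) $J(\mathbf v)\le\mathbb E\,\Phi_J(p(\mathbf v+G))$.

(c) For every $\varepsilon>0$, if $\delta$ is small enough and $T$ is large enough, then every $\delta$-decisive $\mathbf v$ satisfies $J(T\mathbf v)\ge\Phi_J(p(\mathbf v))-\varepsilon$.

*Proof.* (a) Clearly $\Phi_I=H$. For $\Lambda$, convexity lets us take $y$ constant on each cluster. Given $\bar y=q$, cluster $k$ can put weight at most $\min(1,q^k/p^k)$ on its own label, and these bounds can be met simultaneously. Thus

$$-\Phi_{-\Lambda}(p)=\min_{q\in\Delta^K}\ \sum_kp^k\max\Big(0,\ln\frac{p^k}{q^k}\Big)+\lambda\,KL(u\|q).$$

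The minimand is jointly convex, so the minimum is convex in $p$. It lies in $[0,\ln K]$ and vanishes only at $p=u$. It is continuous because the optimal $q$ stays in a compact subset of the interior of $\Delta^K$.

(b) By the Gumbel-max identity, the expected one-hot label of $X_i$ under $\mathbf v+G$ is $\sigma_i$. The function $I=\overline{KL(\sigma\|\bar\sigma)}$ is convex in $(\sigma_1,\dots,\sigma_N)$. So is $-\Lambda$, being a supremum of affine functions. Apply Jensen's inequality.

(c) The predictions of $T\mathbf v$ are within average $\ell_1$ distance $\eta=O(\delta+e^{-T})$ of the one-hot labels. For $I$, the claim follows from continuity of $H$. For $\Lambda$, take the optimal $y$ for the one-hot labels and replace it by $(1-\theta)y+\theta u$. The KL term does not increase, and the cross-entropy increases by at most $-\ln(1-\theta)+\eta\ln(K/\theta)$. Choose $\theta$ small, and then $\eta$. ∎

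Define the *approximation curve*

$$s_J(c)=\min\{\Phi_J^-(p):\ \Phi_J(p)\ge c\},\qquad c\le\Phi_J(u).$$

It is nondecreasing, and it is left-continuous by compactness. It is right-continuous because moving any $p\ne u$ towards $u$ strictly increases $\Phi_J$.

**Theorem 2 (limits for both losses).** Fix $J\in\{I,-\Lambda\}$ and $\varepsilon>0$.

(a) For every $c\le\Phi_J(u)$, given data with $\sup_{\mathbf v}J(\mathbf v)\ge c$, it is NP-hard to find $\mathbf v$ with $J(\mathbf v)\ge s_J(c)+\varepsilon$.

(b) For all $\gamma\ge0$ and $\eta>0$, given data with $\inf L_J\le-\Phi_J(u)+\eta$, it is NP-hard to find $\mathbf v$ with $L_J(\mathbf v)\le-\Phi_J(u^-)-\varepsilon$.

*Proof.* (a) Move a minimizer in the definition of $s_J(c)$ slightly towards $u$ and round it. This gives a positive rational $p$ with $\Phi_J(p)\ge c$ and $\Phi_J^-(p)\le s_J(c)+\varepsilon/2$.

By Lemma 1(c), the data of Theorem 1 satisfies the promise. If $J(\mathbf v)\ge s_J(c)+\varepsilon$, then by Lemma 1(b) some change of the biases gives fairness at least $\Phi_J^-(p)+\varepsilon/2$. Theorem 1 says that such weights are hard to find.

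(b) Take $p=u$. Multiply the data by a large integer and divide the weights of $T\mathbf v^*$ by the same integer, so that the norm penalty falls below $\eta/2$. Then argue as in (a), using $L_J\ge-J$. ∎

For $\gamma>0$, repeated points are not essential in (b). Every classifier at least as good as $\mathbf v=0$ has $\gamma\|\mathbf v\|^2\le\ln K$. Moving the points by much less than $\sqrt\gamma$ therefore changes its loss arbitrarily little.

## 3 Our matching algorithm

We now show that Theorem 1 describes the only obstacle. Let $D=\max_i\|X_i\|$. We describe our algorithms in exact arithmetic; the estimates have enough slack for polynomially many bits of precision.

**Theorem 3 (nothing more is lost).** For every small $\delta>0$ there are a constant $C=C(K,\delta)$ and a randomized polynomial-time algorithm that takes the data and a number $R>0$ and outputs a list of classifiers with the following property.

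Let $\mathbf v^*$ be $\delta$-decisive with $\|\mathbf v^*\|\le R$, let $p=p(\mathbf v^*)$, and let $\Phi$ be a fairness measure. With probability at least $0.99$, the list contains $O(\delta)$-decisive classifiers $\mathbf v$ and $\mathbf v'$ such that

(a) $\|\mathbf v\|\le CR$, and $p^k(\mathbf v)\ge p^k/2-O(\delta)$ for every $k$;

(b) $\|\mathbf v'\|\le(2+RD)^CR$, and $p(\mathbf v')$ is within $O(\delta)$ of some $q$ with $\Phi(q)\ge\Phi^-(p)$.

The algorithm searches a subspace of constant dimension exhaustively and then adds Gaussian noise to the weights. The subspace and the noise are chosen together. Points that receive little noise are mostly labeled correctly by the search. The other points receive nearly independent noise, so their proportions can be controlled.

### 3.1 Decomposing the data

First we absorb the biases. Shift the biases of $\mathbf v^*$ so that the largest is 0. Raise any bias below $-b_0$ to $-b_0$, where $b_0=2RD+1$. The affected classes stay at least 1 below the top logit at every point, so the labels are unchanged and decided points remain decided.

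Put $x_i=(2RX_i,\,Kb_0)$. The logits of $\mathbf v^*$ are now $w^{*\top}x_i$ for a $K$-column matrix $w^*$ of Frobenius norm at most 1. Conversely, a matrix $w$ defines a classifier of norm at most $2R\|w\|$.

The next lemma is a truncated version of the reweighting behind Tyler's estimator [12] and Forster decompositions [13]. The truncation makes its bounds independent of the dimension.

**Lemma 2 (subspace and noise).** Given $\kappa,\tau\in(0,1)$, one can compute a matrix $Q\succeq0$ and a subspace $E$, in time polynomial in the input size and $\ln(1/\tau)$, with the following properties. Writing $r_i^2=x_i^\top Qx_i$ and $\omega_i=1/(\tau^2+r_i^2)$,

$$\operatorname{tr}Q\le2,\qquad\dim E\le4/\kappa, \tag{2}$$

$$\frac1N\sum_i\omega_i(w^\top x_i)^2\le6\|w\|^2\quad\text{for all vectors }w\perp E, \tag{3}$$

$$\frac1{N^2}\sum_{i,j}\omega_i\omega_j(x_i^\top Qx_j)^2\le8\kappa . \tag{4}$$

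*Proof.* For $\nu\ge0$ let $\theta(\nu)=\big(\frac{\nu-1}{\nu+1}\big)_+$ and $\varphi(\nu)=\int_0^\nu\theta(s)\,ds/s$. For $t\in\mathbb R^N$ put

$$B=\frac1N\sum_ie^{t_i}x_ix_i^\top,\qquad Q=\kappa\,\varphi'(B),\qquad 
\Psi(t)=\kappa\operatorname{tr}\varphi(B)+\frac1N\sum_i(\tau^2e^{t_i}-t_i).$$

Then $\partial_i\Psi=(h_i-1)/N$, where $h_i=e^{t_i}/\omega_i$.

Suppose first that every $h_i$ lies in $[\frac12,2]$. The eigenvalues $\nu_j$ of $B$ satisfy

$$\kappa\sum_j\theta(\nu_j)=\operatorname{tr}QB=\frac1N\sum_ie^{t_i}r_i^2\le2 .$$

Let $E$ be spanned by the eigenvectors with $\nu_j>3$. Since $\varphi'\le\theta$ and $\theta(3)=\frac12$, we get (2). Since $\omega_i\le2e^{t_i}$, the left side of (3) is at most $2w^\top Bw\le6\|w\|^2$. The left side of (4) is at most $4\operatorname{tr}(QBQB)=4\kappa^2\sum_j\theta(\nu_j)^2\le8\kappa$.

To find such a $t$, start at $t=0$. While some $h_i\notin[\frac12,2]$, move $t_i$ downhill by $c/N$, where $c$ is a small absolute constant. Let $\Gamma$ be the Gram matrix of the vectors $e^{t_i/2}x_i/\sqrt N$. Then

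$$h_i=\kappa N\,\theta(\Gamma)_{ii}+\tau^2e^{t_i},\qquad\theta(\Gamma)=\big(\mathrm{Id}-2(\mathrm{Id}+\Gamma)^{-1}\big)_+ .$$

During a step, $\Gamma$ becomes $\Theta\Gamma\Theta$ with $\Theta$ diagonal and $\|\Theta-\mathrm{Id}\|_F=O(c/N)$. The matrix

$$(\mathrm{Id}+\Theta\Gamma\Theta)^{-1}=\Theta^{-1}(\Theta^{-2}+\Gamma)^{-1}\Theta^{-1}$$

moves by $O(c/N)$ in Frobenius norm, and taking the positive part is 1-Lipschitz in that norm. So $h_i$ changes by $O(c)(1+h_i)$ and stays outside $(\frac34,\frac54)$.

Each step therefore lowers $\Psi$ by at least $c/(4N^2)$. Since $\Psi\ge\ln\tau^2$ and $\Psi(0)$ is polynomial in the input size, the number of steps is polynomial. ∎

### 3.2 A core classifier

Let $A=20/\sqrt\delta$. Each part of Theorem 3 will specify a noise bound $T\ge A$. Apply Lemma 2 with $\kappa=\delta^4$ and $\tau=\delta/T$. Let $y_i$ now denote the label of $X_i$ under $\mathbf v^*$, and let $P_E$ be the orthogonal projection on $E$.

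By (3) and Markov's inequality, all but $\delta N$ points satisfy

$$\|(w^*-P_Ew^*)^\top x_i\|\le\sqrt{6/\delta}\,(\tau+r_i).$$

Hence there is a set of at least $(1-2\delta)N$ points on which $w=4P_Ew^*$ satisfies

$$(w_{y_i}-w_l)^\top x_i\ge2-Ar_i\qquad\text{for all }l\ne y_i. \tag{5}$$

Let $\hat w$ be the matrix of least norm with columns in $E$ that satisfies (5) on this set. Then $\|\hat w\|\le4$. By the optimality conditions, $\hat w$ is the least-norm solution of at most $K\dim E$ of these constraints, taken as equalities. Each constraint is specified by a point and two labels. Enumerating all such systems gives a list of $N^{O(1/\kappa)}$ matrices that contains $\hat w$. The algorithm continues with each of them, and we follow $\hat w$.

Add independent biases, uniform in $[0,1]$, and call the resulting logits $c_i^k$. Let $\mu=\delta/(2K^2)$. Two given logits of a point are within $\mu$ with probability at most $2\mu$. So with probability at least $\frac12$ there is a set $S$ of at least $(1-3\delta)N$ points on which

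$$c_i^{y_i}-c_i^l\ge1-Ar_i\quad(l\ne y_i),\qquad|c_i^k-c_i^l|\ge\mu\quad(k\ne l). \tag{6}$$

Fix such biases. At every point, $|c_i^k|\le c_{\max}:=4\max_j\|x_j\|+1$.

### 3.3 Gaussian perturbation

Gaussian rounding of reweighted data appears in [5]. Controlling part sizes through small average correlation follows [14].

Choose vectors $s_1,\dots,s_K\in\mathbb R^K$ of norm at most $T$. Draw a standard Gaussian $(M+1)\times K$ matrix $\Xi$, and add $Q^{1/2}\Xi s_k$ to $\hat w_k$. The logits become

$$c_i^k+r_i\,s_k^\top g_i,$$

where $g_i=\Xi^\top Q^{1/2}x_i/r_i$ is standard Gaussian in $\mathbb R^K$. If $r_i=0$, take any standard Gaussian $g_i$. Let $q(s)$ be the expected proportions of the labels.

Suppose that $i\in S$ and

$$r_i\max(A,\|s_1\|,\dots,\|s_K\|)\le\delta. \tag{7}$$

By (6), label $y_i$ then leads by at least $1-\delta-2\delta\|g_i\|$. So it is kept with probability $1-O(\delta)$.

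**Lemma 3 (rounding).** With probability at least $\frac12$, the perturbed classifier, multiplied by $1/(\delta\mu)$, is $O(\delta)$-decisive, has norm $O(TR/\delta^2)$, and has proportions within $O(\delta)$ of $q(s)$.

*Proof.* By Markov's inequality it suffices to bound the three expectations.

For the norm, (2) gives $\mathbb E\|Q^{1/2}\Xi s_k\|^2\le2T^2$.

For $i\in S$, the difference of two logits is Gaussian, and its mean is at least $\mu$ in absolute value. Whatever its variance, it lies in $[-\delta\mu,\delta\mu]$ with probability $O(\delta)$. This bounds the fraction of undecided points.

For the proportions, points with $r_i\le\tau$ either lie outside $S$ or are covered by (7). They contribute $O(\delta)$ to the expected deviation. If $r_i,r_j>\tau$, then $g_i$ and $g_j$ have cross-covariance $\rho_{ij}\mathrm{Id}$, where

$$\rho_{ij}^2=\frac{(x_i^\top Qx_j)^2}{r_i^2r_j^2}\le4\omega_i\omega_j(x_i^\top Qx_j)^2 .$$

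By Gebelein's inequality [16], any indicator functions of $g_i$ and $g_j$ have covariance at most $|\rho_{ij}|$. By (4) and Cauchy–Schwarz, the contribution of these points to each proportion has variance at most $\sqrt{32\kappa}=O(\delta^2)$. ∎

### 3.4 Choosing the noise

It remains to find a good $s$ in a fixed finite family. The algorithm tries the whole family, and repetition raises the success probability to $0.99$.

*Proof of Theorem 3(a).* Let $e^\ell=\delta^{-2}$ and $T=A\delta^{-2K}$. For $t\in[0,K\ell]^K$ take $s_k=Ae^{t_k}e_k$, and write $q(t)$ for $q(s)$. The function $q(t)$ is $O(1)$-Lipschitz, because the law of the noise is $O(1)$-Lipschitz in total variation.

For a nonempty set $U$ of classes, let $t'=\max(\{0\}\cup\{t_l:l\notin U\})$. Call $U$ *dominant* if $t_k\ge t'+\ell$ for all $k\in U$.

Let $U$ be dominant, and take $i\in S$ with $y_i\in U$. With probability $\frac12-O(\delta)$ we have $g_i^{y_i}\ge2\delta$ and $\|g_i\|_\infty\le1/\delta$. In that event, class $y_i$ leads every class outside $U$ by at least

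$$1+Ar_i\big(-1+2e^{t'}/\delta-e^{t'}/\delta\big)\ge1 .$$

So there is a constant $c_0=c_0(K)>0$ such that

$$\sum_{k\in U}q^k(t)\ge\frac12\sum_{k\in U}p^k-c_0\delta\qquad\text{for every dominant }U. \tag{8}$$

Consider the map that adds $p^k/2-2c_0\delta-q^k(t)$ to each $t_k$ and clips the result to $[0,K\ell]$. By Brouwer's theorem it has a fixed point $t$. At this point,

$$t_k>0\ \Rightarrow\ q^k(t)\le p^k/2-2c_0\delta,\qquad\quad t_k<K\ell\ \Rightarrow\ q^k(t)\ge p^k/2-2c_0\delta .$$

Suppose some $t_k=K\ell$. Then the sorted numbers $0,t_1,\dots,t_K$ have a gap of at least $\ell$. The classes above the gap form a dominant set, and the first implication contradicts (8).

Hence the second implication applies to every $k$. A grid of mesh $\delta$ contains a point with the same guarantee up to $O(\delta)$. Lemma 3 completes the proof. ∎

*Proof of Theorem 3(b).* For $K\ge3$, fix a finite $\delta$-net of $\mathcal A$ whose elements satisfy $0<a^k<\frac12$. For each $a$ in the net, take a convex polygon in the unit disc with exterior angles $2\pi a^k$ and vertices $n_1,\dots,n_K$. A polygon circumscribed about a small circle will do. For $K=2$, take two opposite points.

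Viewing these points in $\mathbb R^K$, a standard Gaussian $g$ satisfies $\Pr[\arg\max_ln_l^\top g=k]=a^k$. Let $\beta\in(0,1]$ be a lower bound on the distances between vertices in all these polygons. Put

$$F=\frac{A+c_{\max}}{\delta^2\beta},\qquad T=F^{\lceil1/\delta\rceil},\qquad s_k=F^jn_k\quad(1\le j\le\lceil1/\delta\rceil).$$

Since $c_{\max}=O(1+RD)$, Lemma 3 gives the stated norm bound.

The intervals $(\delta F^{-j},\delta F^{1-j})$ are disjoint. Choose $j$ so that at most $\delta N$ of the values $r_i$ lie in its interval.

- Points of $S$ below the interval satisfy (7). They keep their labels with probability $1-O(\delta)$.
- At points above the interval, the noise in each logit difference has standard deviation at least $c_{\max}/\delta$. With probability $1-O(\delta)$ the noise alone determines the label.

Let $d^k\le p^k$ be the fraction of all points that lie above the interval and have $y_i=k$. Write $|d|=\sum_kd^k$. Then $q(s)$ is within $O(\delta)$ of

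$$q=p-d+|d|\,a .$$

It suffices to find $a\in\mathcal A$ with $\Phi(q)\ge\Phi^-(p)$, and then to take the nearest element of the net.

If no entry of $d$ exceeds $|d|/2$, choose $a$ with $|d|a=d$. Then $q=p$.

Otherwise $z=2d^k-|d|$ lies in $(0,p^k]$ for some $k$. The vector $d'=d-ze_k$ is nonnegative and has no entry above $|d'|/2$. Let $a^*$ attain the maximum for this $k$ in Definition 1, and set $a=(d'+za^*)/|d|\in\mathcal A$. Then

$$q=p+z(a^*-e_k)$$

lies on the segment from $p$ to $p+p^k(a^*-e_k)$. At both endpoints $\Phi\ge\Phi^-(p)$, and $\Phi$ is concave. ∎

### 3.5 Consequences for the two losses

**Theorem 4 (the optimal curve).** Fix $J\in\{I,-\Lambda\}$ and $\varepsilon>0$. Let $J_R=\sup_{\|\mathbf v\|\le R}J(\mathbf v)$. There is a constant $C$ such that each of the following can be found in randomized polynomial time:

(a) a classifier of norm at most $(2+RD)^CR$ with $J(\mathbf v)\ge s_J(J_R)-\varepsilon$;

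(b) for $K=2$, a classifier of norm at most $CR$ with $J(\mathbf v)\ge s_J(J_R)-\varepsilon$;

(c) for every $K$, a classifier of norm at most $CR$ with $I(\mathbf v)\ge I_R/2-\varepsilon$.

*Proof.* Take $\mathbf v^*$ of norm at most $R$ with $J(\mathbf v^*)\ge J_R-\delta$. A difference of two independent Gumbel variables has density at most $\frac14$. By Markov's inequality, $(K/\delta)^2(\mathbf v^*+G)$ is therefore $\delta$-decisive with probability at least $1-\delta$. By Lemma 1(a,b), some $\delta$-decisive outcome has proportions $p$ with $\Phi_J(p)\ge J_R-O(\delta)$.

Run Theorem 3 with the norm bound $(K/\delta)^2R$. Scale its outputs as in Lemma 1(c), and return the best one within the required norm. Evaluating $\Lambda$ is a convex problem.

For small $\delta$, claim (a) follows from Theorem 3(b) and the continuity of $\Phi_J$ and $s_J$. Claims (b) and (c) follow from Theorem 3(a). Indeed, suppose $q\ge p/2$ entrywise. Then $H(q)\ge H(p)/2$ by concavity, and for $K=2$ Property 1 gives $\Phi_J(q)\ge\Phi_J^-(p)$. ∎

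Part (a) matches Theorem 2(a) for every $K$ and $c$.

For $K=2$, Theorem 2(b) is also tight for every $\gamma>0$. If $\inf L_J\le-\Phi_J(u)+\eta$, then $R=\sqrt{2\eta/\gamma}$ satisfies $J_R\ge\Phi_J(u)-2\eta$. The output of part (b) pays a norm penalty of at most $2C^2\eta$, which vanishes with $\eta$.

For larger $K$, the same threshold is attained when the data has equal clusters of margin $1/R$ and $\gamma R^2$ is below a fixed negative power of $2+RD$. This is the weak-regularization regime of [1].

## 4 Regularization with many clusters

The algorithm above uses some slack in the norm. We now charge the norm in full and study the *regularized MI*, $I(\mathbf v)-\gamma\|\mathbf v\|^2$. In this section $K$ is large, $L=\ln K$, and no hidden constant depends on $K$.

**Theorem 5 (only $\ln\ln K$ survives).**

(a) For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for all large $K$ and every fixed $\gamma>0$. Under the Small-Set Expansion Hypothesis, it is NP-hard to distinguish data on which the regularized MI reaches $(1-\varepsilon)\ln K$ from data on which it never exceeds $C_\varepsilon\ln\ln K$.

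(b) If the regularized MI reaches $\frac12\ln K$, a classifier with regularized MI $\Omega(\ln\ln K)$ can be found in randomized polynomial time.

### 4.1 The lower bound

Let $P$ be the random walk of a weighted graph, with stationary measure $\pi$. Norms and inner products of functions are taken in $L_2(\pi)$. We use [10, Theorem 3.5]. Under the hypothesis, for all $K$ and all small $\xi,\nu>0$, it is NP-hard to distinguish the following cases.

- **Yes:** the vertices split into sets $S_1,\dots,S_K$ of measure $1/K$, each of edge expansion at most $2\xi$.
- **No:** every set $S$ satisfies $\langle\mathbf 1_S,P\mathbf 1_S\rangle\le\pi(S)^{1+c}+\nu$, where $1+c=2/(2-\xi/2)$.

In [10], the first term of the No bound is the noise stability of a Gaussian half-line of measure $\pi(S)$ at correlation $1-\xi/2$. Gaussian hypercontractivity bounds it by $\pi(S)^{1+c}$. The link between expansion and the tails of $Pf$ used below is in the spirit of [15].

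*Proof of Theorem 5(a).* Take $\xi=\varepsilon/10$ and $\nu=K^{-4}$. By rescaling the data we may assume $\gamma=L^{-2}$.

Represent vertex $i$ by $X_i=(P_{ij}/m_j)_j$, where $m_j\in[\sqrt{\pi_j},2\sqrt{\pi_j}]$ is rational, and give it weight $\pi_i$. Repeating points realizes these weights to total variation $1/K$, which changes every $I(\mathbf v)$ by $o(1)$. The logits are $(Pf_k)(i)+b_k$, where $f_k(j)=\mathbf v_{kj}/m_j$. Thus $\|f_k\|\le\|\mathbf v_k\|\le2\|f_k\|$.

*Yes case.* Take $f_k=4L\,\mathbf 1_{S_k}$ and zero biases. The norm penalty is at most 64. Outside a set of measure $8\xi$, the walk from a vertex stays in its own part with probability at least $\frac34$. At such a vertex the logit of its part leads by $2L$, so this part is predicted with probability at least $1-1/K$. Fano's inequality gives $I\ge(1-8\xi-1/K)L-\ln2$.

*No case.* Let $\|\mathbf v\|^2\le B$ with $B\ge1$, and put $\theta=(BL)^{-2/c}$. Call class $k$ *light* if $\|f_k\|^2\le\theta$. At most $B/\theta$ classes are not light.

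For a light class, let $T_k=\{|Pf_k|>1\}$ and $U_k=\{|f_k|>\frac12\}$. Then $\pi(T_k\cup U_k)\le5\|f_k\|^2$, and $P(|f_k|\mathbf 1_{U_k})>\frac12$ on $T_k$. Cauchy–Schwarz over the edges gives

$$\pi(T_k)\le2\|f_k\|\,\langle\mathbf 1_{T_k},P\mathbf 1_{U_k}\rangle^{1/2}\le10\,\theta^{c/2}\|f_k\|^2+2K^{-2}.$$

So the union $T$ of these sets has measure at most $12/L$.

Draw a vertex $i$ and a class from $\sigma_i$. Reveal whether $i\in T$, and reveal the class if it is not light. The revealed information has entropy at most $\ln2+\ln(1+B/\theta)$.

The event $i\in T$ contributes at most $\pi(T)L\le12$ to the remaining conditional MI. If $i\notin T$, every light logit is within 1 of its bias. The conditional law of a light class is then within KL divergence 2 of a fixed distribution, so this event contributes at most 2. By the chain rule,

$$I(\mathbf v)\le\ln(1+B/\theta)+15=O_\varepsilon(\ln B+\ln L). \tag{9}$$

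A classifier with nonnegative regularized MI has $\|\mathbf v\|^2\le L^3$. Take $B=L^3$ in (9). ∎

### 4.2 The matching algorithm

*Proof of Theorem 5(b).* Let $\mathbf v^*$ have regularized MI at least $L/2$. Then $\gamma\|\mathbf v^*\|^2\le L$. Let $z_i$ be its logit vectors, and put $q=(\bar\sigma+u)/2$.

*Many points have few neighbors.* The numbers $KL(\sigma_i\|q)$ are at most $L+\ln2$, and their mean is at least $L/2$. So they are at least $L/4$ on a set $S$ of at least $N/4$ points.

For $i\in S$, let $m_i$ be the fraction of indices $j$ with $\|z_j-z_i\|\le L/16$. Each such $j$ has $\sigma_j\ge e^{-L/8}\sigma_i$ entrywise. Hence $q\ge\frac12m_ie^{-L/8}\sigma_i$, which gives $L/4\le L/8+\ln(2/m_i)$. Thus $m_i\le2e^{-L/8}$.

*A convex relaxation.* Write $d_W(i,j)=(X_i-X_j)^\top W(X_i-X_j)$. Maximize the standard proportional-fairness objective

$$\frac1{N^2}\sum_{i,j}\ln\big(1+d_W(i,j)\big)\qquad\text{over }W\succeq0,\ \operatorname{tr}W\le1/\gamma .$$

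The matrix $W^*=L^{-1}\sum_k\mathbf v_k^*\mathbf v_k^{*\top}$ is feasible. First-order optimality of the maximizer $W$ gives

$$\frac1{N^2}\sum_{i,j}\frac{1+d_{W^*}(i,j)}{1+d_W(i,j)}\le1 .$$

Solving the program to additive error $1/(10N^2)$ changes each denominator by at most a factor 2.

All but $2e^{-L/8}N^2$ pairs with $i\in S$ have $d_{W^*}\ge L/256$. Therefore all but $O(L^{-1/2})N^2$ of these pairs have $d_W\ge\sqrt L$.

*Projection on a line.* Draw $a\sim\mathcal N(0,W)$ and put $t_i=a^\top X_i$. A pair with $d_W\ge\sqrt L$ has $|t_i-t_j|\le L^{1/8}$ with probability at most $L^{-1/8}$.

Call point $i$ *sparse* if at most $C_1L^{-1/8}N$ of the values $t_j$ lie within $L^{1/8}$ of $t_i$. For a large constant $C_1$, Markov's inequality shows that, with probability at least $\frac12$, at least $N/8$ points are sparse and $\|a\|^2\le4/\gamma$.

Let $m=\lfloor L^{1/20}\rfloor$. Let $\theta_1\le\dots\le\theta_{m-1}$ be the $m$-quantiles of $t_i$ over the sparse points. Use the logits

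$$m^{-3/2}\sum_{j<k}(a^\top X-\theta_j),\qquad1\le k\le m,$$

and disable the other classes by very negative biases. The norm penalty is at most $\gamma\|a\|^2\le4$.

Only $O(mL^{-1/8})N=o(N)$ sparse points lie within $L^{1/8}/2$ of a threshold. At every other sparse point, the class of its interval leads by at least $L^{1/8}/(2m^{3/2})\ge m/2$. The MI restricted to the sparse points is thus $(1-o(1))\ln m$. By the chain rule,

$$I\ge\big(\tfrac18-o(1)\big)\ln m=\Omega(\ln\ln K).\qquad∎$$

### 4.3 Discussion

Theorem 5 rules out approximating the regularized MI within a factor $o(\ln K/\ln\ln K)$. If small-set expansion is also hard for randomized algorithms, (9) shows that the constant $C$ in Theorem 4(c) must be at least $K^{\Omega(1)}$.

One intermediate case remains open. For $K\ge3$ and a constant slack in the norm, the optimal MI curve lies between $c/2$ and $s_I(c)$, and we have not determined it.

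## 5 Conclusions

The fair max-margin clusterings described in [1] cannot in general be found efficiently, even approximately. A polynomial-time algorithm can keep every cluster at half of its size. No better fraction can be guaranteed, and the same obstacle gives exact thresholds for MI and for self-labeling with reverse cross-entropy. With many clusters and a fully charged norm, the guaranteed information falls from $\ln K$ to $\Theta(\ln\ln K)$, assuming the Small-Set Expansion Hypothesis.

These results are worst-case statements about linear models, and the algorithm of Section 3 has a large polynomial running time. Stronger guarantees for practical methods will require assumptions on the data beyond fairness and margin.
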